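# Limits of scenario approximation for chance constrained programs at a fixed probability level

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* Primary 90C15, Secondary 90C31, 11K38.
*Key words:* chance constraints, scenario generation, Hölder stability, lower bounds.

**Abstract**

A linear function is minimized under a joint chance constraint with a fixed probability level. The distribution on $\mathbb R^s$ is $r$-concave, and its distribution function is smooth and nondegenerate near the solution. We ask how accurately $N$ scenarios can reproduce the solutions for all cost vectors in a small open set. Hölder stability yields the order $N^{-1/2}$ up to logarithms. Under a rank condition satisfied by almost every normal distribution, no choice of scenarios and weights improves the exponent $1/2$ by more than $O(1/s)$. The order $1/N$ is attainable exactly when the level surface is additively separable. For $s=3$, the order $N^{-2/3}$ is always attainable up to logarithms.

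## 1 Introduction

A basic model for covering a random demand at least cost is

$$\min\{\langle a,x\rangle \mid x\in\mathbb R^s,\ F_\mu(x)\ge p\}. \tag{1}$$

Here $a\in(0,\infty)^s$, $F_\mu$ is the distribution function of a probability measure $\mu$, and the level $p\in(0,1)$ is fixed. The solution set $\Psi(a,\mu)$ is nonempty and compact. In computations, $\mu$ is commonly replaced by a measure $\nu$ with finitely many atoms, called scenarios.

For $r$-concave $\mu$ with $F_\mu^r$ locally strongly convex, Henrion and Römisch [5, Corollary 2.7] proved that the solutions move by $O(d_K(\mu,\nu)^{1/2})$, where $d_K(\mu,\nu)=\|F_\mu-F_\nu\|_\infty$. Their Example 2.10 attains the exponent $1/2$ with a specially designed perturbation of the uniform distribution. Lipschitz estimates under stronger conditions on the program and the perturbation are given in [6].

With low-discrepancy scenarios, the Hölder estimate gives an error of order $N^{-1/2}$ up to logarithms. A user, however, is free to choose a favourable perturbation, and Example 2.10 does not say what this freedom is worth. Scenario reduction in discrepancy distances is studied in [4], problem-based scenario generation in [7], and limits of scenario reduction in Wasserstein distances in [10]. We know of no published lower bound for the solution error in (1) that applies to every $N$-point measure and exceeds the trivial order $1/N$.

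We show that the answer depends on how the components of $\mu$ interact. Consider the best error attainable simultaneously for all costs in a small open set, under the regularity assumptions of Section 2. For independent components it has order $1/N$. In contrast, our main result (Theorem 2.4) implies that for almost every normal distribution in even dimension $s\ge 8$ it is at least of order

$$N^{-\frac12-\frac1{s}}\quad\text{with equal weights},\qquad N^{-\frac12-\frac1{s-4}}\quad\text{with arbitrary weights}.$$

Thus the exponent supplied by [5] is asymptotically optimal as $s\to\infty$ among all methods of scenario generation, and arbitrarily small correlations can bring this about. Theorem 2.7 characterizes the distributions admitting the order $1/N$. Theorem 2.8 shows that the exponent $1/2$ can always be improved when $s=3$.

The approximating measures are not required to be close to $\mu$. This strengthens the lower bounds, while the constructions are to be understood in the problem-based sense.

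## 2 Rates of approximation

Let $s\ge2$ and $F=F_\mu$. Subscripts on $F$ denote partial derivatives, $\|\cdot\|$ is the maximum norm, $|\cdot|$ is the Euclidean norm, and $\mathbf 1=(1,\dots,1)$. Our *general assumptions* are:

* $\mu$ is $r$-concave for some $r<0$, so that $F^r$ is convex;
* $F(\bar x)=p$, and $F$ is of class $C^3$ near $\bar x$;
* all $F_i(\bar x)$ are positive, and $\nabla^2F^r(\bar x)$ is positive definite.

Near $\bar x$, the surface $\{F=p\}$ is then the graph $x_s=\zeta(x')$ of a strongly convex function of $x'=(x_1,\dots,x_{s-1})$. Put $\operatorname{ht}(y)=y_s-\zeta(y')$. On a small box $R=[\alpha,\beta]$ with $\bar x$ in its interior, $\operatorname{ht}$ and $F-p$ have the same sign and comparable size.

Let $S=\{x\in U\mid F(x)=p\}$, where $U$ is an open ball around $\bar x$ whose closure lies in the interior of $R$. Each $x\in S$ is the unique solution of (1) for $a=\nabla F(x)$. The positive multiples of these vectors fill a neighbourhood of $\nabla F(\bar x)$. Define

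$$e(\nu)=\sup\{\|z-x\|\mid x\in S,\ z\in\Psi(\nabla F(x),\nu)\}.$$

Let $e_N$ be the infimum of $e(\nu)$ over probability measures supported on at most $N$ points, where $N\ge2$. Let $\bar e_N\ge e_N$ be the infimum over empirical measures of $N$ points, with repetitions allowed.

Upper bounds are asserted for all sufficiently small $U$, and lower bounds for every $U$. Positive constants $c,C$ may depend on $\mu,p,\bar x,U$, but not on $N$ or $\nu$. It therefore suffices to consider large $N$. The proofs of the lower bounds use only the following property of a number $\delta>0$:

$$\text{for each }x\in S\text{ there is }z(x)\in\Psi(\nabla F(x),\nu)\text{ with }\|z(x)-x\|\le\delta. \tag{2}$$

Hence they also apply when the best of several solutions is selected.

We begin with the growth argument behind the upper bounds. Call $z$ *feasible* if $F_\nu(z)\ge p$, and write $\wedge,\vee$ for the componentwise minimum and maximum.

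**Lemma 2.1** *Let $x\in S$, let $\delta$ be small, and let $y^0$ be feasible with $\|y^0-x\|\le\delta$. Suppose that for every feasible $z$, the point $y=z\wedge\beta$ lies in $R$ and satisfies*

$$\operatorname{ht}(y)\ge \operatorname{ht}(y^0)-\delta(\delta+\|y'-x'\|).$$

*Then $\|z-x\|\le C\delta$ for all $z\in\Psi(\nabla F(x),\nu)$.*

**Proof:** We have $\langle\nabla F(x),y-x\rangle/F_s(x)=\operatorname{ht}(y)+\rho(y')$, where $\rho$ is the remainder in the first order expansion of $\zeta$ at $x'$. For a solution $z$, the point $y=z\wedge\beta$ costs no more than $y^0$. Therefore

$$c\|y'-x'\|^2\le \operatorname{ht}(y^0)-\operatorname{ht}(y)+C\delta^2\le C\delta(\delta+\|y'-x'\|).$$

This gives $\|y'-x'\|\le C\delta$ and $|\operatorname{ht}(y)-\operatorname{ht}(y^0)|\le C\delta^2$. Thus $\|y-x\|\le C\delta$. In particular $y<\beta$, so $z=y$. □

By [1, Theorem 1], for every compactly supported probability measure $\nu^*$ on $\mathbb R^s$ there is an empirical measure $\nu$ of $N$ points with

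$$d_K(\nu,\nu^*)\le\varepsilon_N:=C_s(\log N)^{s-1/2}/N. \tag{3}$$

Suppose that $\nu^*$ is carried by $R\cup\{\beta+\mathbf 1\}$, that $F_{\nu^*}(\beta)\ge p$, and that $\varepsilon_N<p$. Then every feasible $z$ satisfies

$$z\wedge\beta\in R,\qquad F_{\nu^*}(z\wedge\beta)\ge p-\varepsilon_N. \tag{4}$$

The next statement records the starting point. Its upper bound is the estimate of [5], made uniform in the cost and combined with (3).

**Proposition 2.2** *Under the general assumptions, $c/N\le e_N\le\bar e_N\le CN^{-1/2}(\log N)^{(2s-1)/4}$.*

**Proof:** The $i$-th coordinate of a solution is the $i$-th coordinate of an atom, since otherwise it could be decreased. As $x_1$ ranges over an interval on $S$, (2) implies $\delta\ge c/N$.

For the upper bound, let $\nu^*$ be the image of $\mu$ under the map sending $\xi$ to $\xi\vee\alpha$ if $\xi\le\beta$, and to $\beta+\mathbf 1$ otherwise. Then $F_{\nu^*}=F$ on $R$. Take $\nu$ from (3). By (4), Lemma 2.1 applies with $y^0=x+C\varepsilon_N\mathbf 1$ and $\delta=C\sqrt{\varepsilon_N}$. □

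The lower end of this range is attained.

**Example 2.3** Call the level surface *additive at $\bar x$* if near $\bar x$ it has the form $\sum_i f_i(x_i)=0$, with $C^1$ functions satisfying $f_i'>0$ and $f_i(\bar x_i)=0$. This always holds for $s=2$. It also holds for independent components, as one sees by taking logarithms. We claim that in the additive case $\bar e_N\le C/N$.

Shrink $R$ so that the representation holds there, and put $\tau=C/N$. Place one scenario at each point of $R$ that differs from $\alpha$ in exactly one coordinate $x_i$ and has $f_i(x_i)\in\tau\mathbb Z$. For large $C$, their number $n$ is at most $\min\{p,1-p\}N-1$. The number of them below $y\in R$ is $n_0+\sum_i\lfloor f_i(y_i)/\tau\rfloor$, where $0\le n_0\le n$.

Place $\lceil pN\rceil-n_0$ further scenarios at $\alpha$ and the rest at $\beta+\mathbf 1$. Now $y\in R$ is feasible exactly when $\sum_i\lfloor f_i(y_i)/\tau\rfloor\ge0$. Hence $z\wedge\beta\in R$ and $\operatorname{ht}(z\wedge\beta)\ge0$ for all feasible $z$. Within $C\tau$ of each $x\in S$ there is a point $y^0$ with all $f_i(y^0_i)\in\tau\mathbb Z$ and $\sum_if_i(y_i^0)=0$. It is feasible and has height zero, so Lemma 2.1 proves the claim.

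To measure the departure from additivity, split the indices into two sets $I,J$ and write $x=(u,v)$ accordingly. Consider the bilinear form

$$(b,b^*)\mapsto\langle b,F_{uv}(\bar x)b^*\rangle,\qquad b\perp F_u(\bar x),\quad b^*\perp F_v(\bar x).$$

We call its largest rank over all splittings the *interaction rank* at $\bar x$. It is at most $\lfloor s/2\rfloor-1$. The form describes how the rates of substitution within $u$ respond to $v$, as in Leontief's separability condition [8].

The following proof finds a cube on which $F_\nu$ is separable. There the solutions must obey the weak axiom of revealed preference [11], which limits how well they can follow the true ones.

**Theorem 2.4** *In addition to the general assumptions, let the interaction rank at $\bar x$ be at least $m\ge1$. Then*

*a)* $\ e_N\ge c\,N^{-\frac12-\frac1{2(m-1)}}$ *if $m\ge2$;*

*b)* $\ \bar e_N\ge c\,N^{-\frac12-\frac1{2(m+1)}}$.

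**Proof:** Let $\nu$ be supported on at most $N$ points and satisfy (2). Put $G=F_\nu$ and $d=\varepsilon N^{-1/2}$, where $\varepsilon$ is a small constant. Since $\delta\ge c/N$, we can ensure $d^2\le\delta$. We may assume $\delta\le d$, since otherwise both assertions hold.

*A separable cube.* Fix a splitting that realizes the rank, and a small compact neighbourhood $S_0$ of $\bar x$ in $S$. Let $K$ be a large constant, independent of $\varepsilon$. Choose $x^0=(u^0,v^0)$ uniformly at random in $S_0$. Since $s\ge4$ and $\nabla F>0$, any two of its coordinates have a bounded joint density.

The probability that some atom $\xi$ satisfies

$$|\xi_i-x^0_i|\le Kd\quad\text{and}\quad|\xi_j-x_j^0|\le Kd\quad\text{for some }i\in I,\ j\in J \tag{5}$$

is thus at most $CK^2Nd^2$, which is below $1/4$ for small $\varepsilon$. Using Markov's inequality as well, we can fix $x^0$ so that no atom satisfies (5) and

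$$\nu(\{\xi\mid|\xi_i-x_i^0|\le Kd\})\le Cd\qquad(i\in I). \tag{6}$$

An atom contributes a multiple of $1_{\{\xi_I\le u\}}1_{\{\xi_J\le v\}}$ to $G(u,v)$. On the cube $Q$ with centre $x^0$ and radius $Kd$, at least one of these factors is constant. Consequently,

$$G(u,v)=P(u)+\tilde P(v)\quad\text{on }Q,\qquad P(u):=G(u,v^0). \tag{7}$$

All points used below lie in $Q$ if $K$ is large enough.

*A family of programs.* Evaluate derivatives at $x^0$. The rank condition persists on $S_0$, so there are uniformly bounded matrices $A,B$ with $m$ columns such that

$$A^\top F_u=0,\qquad B^\top F_v=0,\qquad A^\top F_{uv}B=M\,\mathrm{Id}.$$

By scaling $B$, we take the constant $M>0$ so large that the symmetric matrix $H=A^\top F_{uu}A+M\,\mathrm{Id}$ satisfies $H\succeq4\,\mathrm{Id}$. The implicit function theorem gives a uniformly Lipschitz map

$$x(t)=(u^0+At,\ v^0+Bt+O(|t|^2))\in S\qquad(t\in\mathbb R^m,\ |t|\le d).$$

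Write $z(x(t))=(u_t,v_t)$, $w_t=u_t-u^0-At$ and $a(t)=F_u(x(t))$. Then $\|w_t\|\le\delta$. Since $d^2\le\delta$, we also have $A^\top a(t)=Ht+O(\delta)$. Define

$$\lambda(t)=\tfrac12\langle t,Ht\rangle+\langle a(t),w_t\rangle ,$$

so that $|\lambda(t)|\le C\delta$. For $\Delta=\tilde t-t$,

$$\begin{aligned}\lambda(\tilde t)-\lambda(t)&=\langle a(t),u_{\tilde t}-u_t\rangle+\tfrac12\langle\Delta,H\Delta\rangle+\langle Ht-A^\top a(t),\Delta\rangle+\langle a(\tilde t)-a(t),w_{\tilde t}\rangle\\&\ge\langle a(t),u_{\tilde t}-u_t\rangle+2|\Delta|^2-C_0\delta|\Delta|,\end{aligned} \tag{8}$$

with a constant $C_0\ge1$. Let $T=\{t\in C_0\delta\mathbb Z^m\mid |t|\le d\}$. Then $\#T\ge c(d/\delta)^m$.

*Comparison of solutions.* Let $t,\tilde t\in T$ be distinct, with $P(u_{\tilde t})\ge P(u_t)$. By (7), the point $(u_{\tilde t},v_t)$ is feasible. Optimality of $(u_t,v_t)$ gives $\langle a(t),u_{\tilde t}-u_t\rangle\ge0$. Thus (8) shows that

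$$P(u_{\tilde t})\ge P(u_t)\quad\Longrightarrow\quad\lambda(\tilde t)\ge\lambda(t)+\delta^2. \tag{9}$$

The values of $\lambda$ on $T$ are therefore $\delta^2$-separated, and $\#T\le C/\delta$. Hence $\delta^{m-1}\ge cd^m$, which is a).

*Equal weights.* By (9), the numbers $P(u_t)$, $t\in T$, are distinct. They are now multiples of $1/N$. We show that half of them lie in an interval of length $C\delta$.

Some row of $A$, say the one with index $i$, has norm at least $c$. Let $\mathbf e_i$ be the corresponding unit vector. For all $t,\tilde t\in T$ we have $F(u_t,v_{\tilde t})=p+O(\delta)$. So for a large constant $C_1$, the point $y=(u_t+C_1\delta\mathbf e_i,v_{\tilde t})$ satisfies $y-\delta\mathbf 1\ge x$ for some $x\in S$. Then $y\ge z(x)$, and $y$ is feasible. By optimality, $(u_{\tilde t}-\delta\mathbf e_i,v_{\tilde t})$ is infeasible. From (7) we obtain $P(u_{\tilde t}-\delta\mathbf e_i)<P(u_t+C_1\delta\mathbf e_i)$, whence

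$$P(u_{\tilde t})-P(u_t)\le\omega(t)+\omega(\tilde t),\qquad\omega(t):=\nu(\{\xi\mid|\xi_i-x_i(t)|\le(C_1+2)\delta\}).$$

An atom is counted in $\omega(t)$ for at most $C(d/\delta)^{m-1}$ points $t\in T$, and only if it lies in the slab (6). Hence the mean of $\omega$ over $T$ is at most $C\delta$, and $\omega\le2C\delta$ on half of $T$. It follows that

$$c(d/\delta)^m\le\#T\le2+CN\delta\le C'N\delta .$$

This is b). □

**Corollary 2.5** *Fix $p\in(0,1)$ and $s\ge4$, put $k=\lfloor s/2\rfloor$, and let $\mu$ be normal with positive definite covariance matrix $\Sigma$. For almost every $\Sigma$ and almost every $\bar x$ on the level surface,*

$$cN^{-\frac12-\frac1{2k}}\le\bar e_N\le CN^{-\frac12}(\log N)^{\frac{2s-1}4},\qquad\text{and}\qquad e_N\ge cN^{-\frac12-\frac1{2k-4}}\ \text{ if }s\ge8 .$$

*For diagonal $\Sigma$, both $e_N$ and $\bar e_N$ have order $1/N$ at every point of the level surface.*

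**Proof:** We may take the mean to be zero. Normal laws are log-concave and have $\nabla F>0$. So the general assumptions hold wherever $\det\nabla^2\log F\ne0$. For diagonal $\Sigma$ this is true everywhere, and Example 2.3 gives the last assertion.

Put $I=\{1,\dots,k\}$ and $J_0=\{k+1,\dots,2k\}$. The interaction rank is $k-1$ wherever

$$\det\begin{pmatrix}F_{IJ_0}&F_I\\F_{J_0}^\top&0\end{pmatrix}\ne0 .$$

Both determinants are analytic on the analytic manifold $\{(x,\Sigma)\mid F(x)=p\}$. This manifold is connected, since each line parallel to $\mathbf 1$ meets each level surface exactly once. It thus suffices to find one point where the second determinant is nonzero.

Take unit variances, correlation $\varrho\in(0,1)$ within each pair $(i,k+i)$ for $i\in I$, and no other correlations. Choose $x=b\mathbf 1$ on the level surface. The density $f$ of a pair satisfies $f(u,v)f(b,b)>f(u,b)f(b,v)$ for $u,v<b$. Integration shows that $(\log F)_{IJ_0}$ is a positive multiple of the identity. Since $F_I$ and $F_{J_0}$ are positive multiples of $\mathbf 1$, the determinant is nonzero. Now apply Fubini's theorem, Proposition 2.2 and Theorem 2.4. □

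The obstruction is also present in individual programs.

**Corollary 2.6** *In the setting of Theorem 2.4 a), let $\nu_N$ be any probability measures supported on at most $N$ points, and let $\gamma>\frac12+\frac1{2(m-1)}$. For a residual set of $x\in S$ near $\bar x$,*

$$\operatorname{dist}(x,\Psi(\nabla F(x),\nu_N))>N^{-\gamma}\quad\text{for infinitely many }N .$$

**Proof:** The set $O_N$ on which the inequality holds is open, since $\Psi(\cdot,\nu_N)$ is upper semicontinuous. The assumptions persist near $\bar x$, and the theorem was proved from (2) for arbitrarily small neighbourhoods. So each $\bigcup_{N\ge n}O_N$ is dense near $\bar x$, and Baire's theorem applies. □

Next we show that Example 2.3 describes all cases of order $1/N$. The result resembles the Elekes–Rónyai theorem [3] and its discretized version [9]. Counting nearby pairs of points is a familiar device in that subject; see [12].

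**Theorem 2.7** *Under the general assumptions, suppose that the level surface is not additive at $\bar x$. Then*

$$e_N\ge cN^{-1+\frac1{10(s-1)}} .$$

**Proof:** Here $s\ge3$. Regard $\theta=\log(F_1/F_2)$ on $S$ as a function of $x'$. By Appendix A, after renumbering there is a box $Z$ in the projection of $S$ on which $|\partial_1\partial_2\theta|\ge c$ if $s=3$, and $|\partial_3\theta|\ge c$ if $s\ge4$.

Let $\nu$ be supported on at most $N$ points and satisfy (2). Put $\eta=N^{-9/10}$. We may assume $\delta\le\eta$. Consider the cubes $Q\subseteq Z$ of a grid with mesh $\eta$. Let $X_i(Q)$ consist of those $i$-th coordinates of atoms that are within $\eta$ of $x_i$ for some $x\in S$ over $Q$. Each atom is counted for a fraction $O(\eta)$ of the cubes. Hence at least half of the cubes are *light*, meaning that

$$\#X_i(Q)\le n:=\lceil C\eta N\rceil\quad\text{for all }i.$$

The points over a cube give at least $c(\eta/\delta)^{s-1}$ distinct solutions $z(x)$. If $c(\eta/\delta)^{s-1}\le n^{s-2}$, then $\delta^{s-1}\ge c'\eta N^{2-s}$, as asserted.

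Otherwise, over each light cube there are points $x,\tilde x$ with

$$z(\tilde x)-z(x)=\Delta=(\Delta_1,\Delta_2,0,\dots,0)\ne0.$$

Optimality gives $\langle\nabla F(x),\Delta\rangle\ge0\ge\langle\nabla F(\tilde x),\Delta\rangle$. So $F_1\Delta_1+F_2\Delta_2$ vanishes somewhere on $[x,\tilde x]$. Thus $\Delta_1\Delta_2\ne0$ and

$$\theta=\log|\Delta_2|-\log|\Delta_1|+O(\eta)\quad\text{on }Q.$$

For $i=1,2$, the number $\Delta_i$ is one of at most $n^2$ differences in $X_i(Q)$, and this set depends only on the $i$-th side of $Q$. Enumerate the differences for each side. Some pair of indices is used by a fraction at least $n^{-4}$ of the light cubes. Hence there are step functions $b_1,b_2$ with

$$|\theta(x')-b_1(x_1)-b_2(x_2)|\le C\eta$$

on a set $E\subseteq Z$ of measure $|E|\ge cN^{-2/5}$.

If $s\ge4$, integration in $x_3$ gives $|E|\le C\eta$, a contradiction. For $s=3$ we use the sublevel set argument of [2]. A rectangle with all four corners in $E$ has area at most $C\eta$. So the sections of $E$ at $x_1$ and $\tilde x_1$ intersect in a set of length at most $C\min\{1,\eta/|x_1-\tilde x_1|\}$. Integration and the Cauchy–Schwarz inequality yield

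$$cN^{-4/5}\le|E|^2\le C\eta\log(1/\eta),$$

which is again impossible for large $N$. □

For $s=3$ the interaction rank is zero, and every level surface is additive up to terms of third order. This permits an improvement of Proposition 2.2 without any further assumption on the dependence structure.

**Theorem 2.8** *Under the general assumptions with $s=3$, we have $\bar e_N\le CN^{-2/3}(\log N)^{12}$.*

The construction is given in Appendix B. The exact exponent for a given nonadditive surface remains undetermined. In particular, we do not know whether it equals $1/2$ for generic normal distributions in some finite dimension.

## Appendix A: Additive level surfaces

Theorem 2.7 uses the following form of the classical separability criteria (cf. [8]).

*Let $s\ge3$. Suppose that for every numbering of the coordinates, $\theta=\log(F_1/F_2)$ satisfies $\partial_1\partial_2\theta=0$ on $S$ if $s=3$, and $\partial_3\theta=0$ on $S$ if $s\ge4$. Then the level surface is additive at $\bar x$.*

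For $s=3$, write $\theta=\log f_1'(x_1)-\log f_2'(x_2)$ near $\bar x$. Then $\nabla(f_1+f_2)$ is a negative multiple of $\nabla\zeta$. Hence $f_1+f_2=-f_3(\zeta)$ for a $C^1$ function with $f_3'>0$.

For $s\ge4$, each function $\theta^{ij}=\log(F_i/F_j)$ on $S$ depends only on $(x_i,x_j)$ near $\bar x$. Any three coordinates vary independently there. Freezing $x_2$ in $\theta^{1j}=\theta^{12}+\theta^{2j}$ gives $\theta^{1j}=b_1(x_1)-b_j(x_j)$ for $j\ge3$. Freezing $x_3$ in $\theta^{12}=\theta^{13}+\theta^{32}$ gives the same for $j=2$. Thus $\nabla F$ is parallel to $(e^{b_i(x_i)})_i$ on $S$, and we take $f_i'=e^{b_i}$.

## Appendix B: Verification of Theorem 2.8

We construct a measure whose solutions remain accurate under every perturbation of Kolmogorov size about $\delta^{3/2}$, and then apply (3). For small $\delta$, put

$$\Lambda=\log(1/\delta),\quad\varepsilon=\Lambda^{-3},\quad d=\varepsilon\sqrt\delta,\quad\ell=\varepsilon\delta,\quad W=\ell d\Lambda^{-2}=\delta^{3/2}\Lambda^{-8}.$$

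Note that $d^3=W/\Lambda$. Coordinate indices are read cyclically. Let $S_1$ be a compact piece of the level surface in the interior of $R$ that contains a relative neighbourhood of the closure of $S$.

### Local additive models

For $q\in S_1$, the three coordinate squares span the quadratic forms on the tangent plane, because the coordinate functionals are pairwise independent there. Choose bounded $\kappa_i$ with $\sum_i\kappa_iv_i^2=\frac12\langle v,\nabla^2F(q)v\rangle$ on that plane. Set

$$f_{q,i}(u)=F_i(q)(u-q_i)+\kappa_i(u-q_i)^2-M|u-q_i|^3,\qquad L_q(y)=\sum_if_{q,i}(y_i).$$

Without the cubic terms, $L_q(y',\zeta(y'))$ is a $C^3$ function whose derivatives of orders $0,1,2$ vanish at $q'$. So for a large constant $M$, the inequality $L_q(y)\ge0$ is equivalent, in a neighbourhood of $q$ of fixed size, to $\operatorname{ht}(y)\ge\psi_q(y')$, where

$$c|y'-q'|^3\le\psi_q(y')\le C|y'-q'|^3,\qquad|\nabla\psi_q(y')|\le C|y'-q'|^2.$$

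Fix $c_1$ so small that $x\in S$ and $\psi_q(x')\le c_1d^3$ imply $\|x-q\|\le d/2$. Call $q\in S_1$ a *centre* if $q'\in\sigma d\,\mathbb Z^2$, where $\sigma$ is a small constant. Extend $\min\{\psi_q,c_1d^3\}$ by the value $c_1d^3$, and let $\psi$ be the minimum of these functions over all centres. Then $\psi$ is $C\delta$-Lipschitz. If $\sigma$ is small enough, each $x\in S$ has a centre $q$ with

$$\psi(x')=\psi_q(x'),\qquad\|x-q\|\le d/2. \tag{10}$$

### Marks

Each centre will receive phases $\phi_{q,i}\in\mathbb R/\mathbb Z$ with $\sum_i\phi_{q,i}=0$. Put $\vartheta_{q,i}=f_{q,i}/\delta-\phi_{q,i}$ modulo 1. A *mark* is a triple $(q,i,b)$ with $|b-q_i|\le d$ and $\vartheta_{q,i}(b)=0$. Marks with the same $q$ and $i$ are at least $c\delta$ apart.

Define functions $k_v$ on $\mathbb R$ by

$$k_v=0\ \ (v\le-2),\qquad k_v=\ell^{-1}1_{[0,\ell]}\ \ (|v|\le1),\qquad k_v=\frac v{2\ell}1_{[-2\ell/v,0]}\ \ (v\ge2),$$

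with linear interpolation in $v$ on the two remaining intervals. For a mark, write $u=y_i-b$ and $v=(y_{i+1}-q_{i+1})/d$, and put

$$g(y)=W\Big(1_{\{u\ge0\}}\int_{\mathbb R}k_v-\int_{-\infty}^uk_v\Big),\qquad D=\{y\mid|u|\le\ell\min\{1,2/|v|\}\}.$$

These definitions give the following properties.

1. We have $g\le W$, with equality if $u=0$ and $|v|\le1$.
2. The function $g$ vanishes outside $D$. It is positive only if $0\le u<\ell$ and $|v|<2$.
3. On $R$, $g$ is the distribution function of a signed measure on the face $y_{i+2}=\alpha_{i+2}$. The negative part of this measure has density at most $\Lambda^{-2}1_D$.

For the last property, observe that $\int k_v$ is nondecreasing in $v$, that $\partial_vk_v\le\ell^{-1}1_D$ as measures, and that $W/(\ell d)=\Lambda^{-2}$.

### Choice of the phases

Call centres *neighbours* if their distance is at most $C_2d$, with $C_2$ a large constant. We require the following quantities to have distance at least $\gamma$ from the integers:

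* $\vartheta_{q,i}(q_i)-\vartheta_{\tilde q,i}(q_i)$, for distinct neighbours $q,\tilde q$;
* $\sum_i\vartheta_{q^i,i}(q^1_i)$, for mutual neighbours $q^1,q^2,q^3$ that are not all equal.

Choose the phases one centre at a time. As a function of the phases of the last centre $q$ involved, each quantity has the form $\text{const}\pm\phi_{q,j}$. Each centre occurs in boundedly many requirements. So for a small constant $\gamma>0$, at least half of its phase torus is admissible. We choose uniformly from the admissible part.

The requirements have two consequences for $y\in R$.

**(P1)** *For each $i$, at most one mark of index $i$ has $g(y)>0$.*

Indeed, $g(y)>0$ implies $\vartheta_{q,i}(y_i)\in[0,C\varepsilon]$. The centres of two such marks would be distinct. They would also be neighbours, since the surface is a Lipschitz graph over any two coordinates. But the first quantity changes by only $O(d^2/\delta)=O(\varepsilon)$ when $q_i$ is replaced by $y_i$, a contradiction.

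**(P2)** *Suppose that $|F(y)-p|\le CW$ and that for each $i$ some mark of index $i$ has $g(y)>0$. Then these marks have a common centre $q$, and $L_q(y)\ge0$.*

Here the three centres are within $Cd$ of $y$, and hence are neighbours. Replacing the argument $q^1$ by $y$ changes the second quantity by

$$\delta^{-1}\big(\langle\nabla F(q^1),y-q^1\rangle+O(d^2)\big)=O((W+d^2)/\delta)=O(\varepsilon).$$

So the centres coincide. Now $L_q(y)/\delta$ lies in $\mathbb Z+[0,C\varepsilon]$ and is $O(\varepsilon)$. It is therefore nonnegative.

We also need the sets $D$ to have little overlap. Double their widths, and fix $y$ and $i$. Given the earlier phases, the probability that a mark of centre $q$ and index $i$ covers $y$ is at most

$$C\varepsilon\min\{1,d/|y_{i+1}-q_{i+1}|\}.$$

It is zero unless $|y_i-q_i|\le2d$, and at most one such mark covers $y$. These bounds sum over the centres to at most $C\varepsilon\Lambda\le1$. The number $Y$ of covering marks thus satisfies $\mathbb E\exp(Y)\le C$, so $\mathbb P(Y>7\Lambda)\le C\delta^7$.

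Take a union bound over a $\delta^2$-net of $R$. All widths are at least $c\ell d$, which is much larger than $\delta^2$. We can therefore fix the phases so that every point of $R$ lies in at most $21\Lambda$ of the original sets $D$.

### Thinning of the marks

Keep each mark independently with probability $1/\Lambda$. A *node* of $q$ is a point $y$ with $L_q(y)=0$ such that each $(q,i,y_i)$ is a mark. Call it *good* if these three marks are kept and all other marks with $y\in D$ are discarded. This has probability at least

$$\Lambda^{-3}(1-1/\Lambda)^{21\Lambda}\ge c\Lambda^{-3}.$$

Nodes of one centre that differ pairwise in every coordinate involve disjoint sets of marks, since $\ell=o(\delta)$. Their events are therefore independent.

Start from a node within $3d/4$ of $q$, and shift the vector $(f_{q,i}(y_i))_i$ by $j\delta(1,1,-2)$ for the integers $0\le j<\Lambda^5$. The probability that none of the resulting nodes is good is at most $\exp(-c\Lambda^2)$. The number of starting nodes is polynomial in $1/\delta$, so we can fix a thinning for which this never happens.

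For $x$ and $q$ as in (10), rounding gives a starting node within $C\delta$ of $x$. Hence there is a good node $y^0$ with

$$\|y^0-x\|\le C\delta\Lambda^5,\qquad0\le\operatorname{ht}(y^0)\le\psi(x')+C\delta^2\Lambda^5. \tag{11}$$

### The scenarios

Let $\Phi=\exp(F-p)-1$ and $\Gamma=\Phi+\sum g$, where the sum runs over the kept marks. Derivatives of $F$ in distinct variables are nonnegative. Those of $\Phi$ are therefore bounded below by a positive constant on $R$. By property 3 and the overlap bound, the negative densities contributed by $\sum g$ are at most $21/\Lambda$. Thus $\Gamma-\Gamma(\alpha)$ is the distribution function of a nonnegative measure on $R$.

All $g$ vanish at $\alpha$ and $\beta$. So for a small constant $c_2>0$, adding atoms at $\alpha$ and $\beta+\mathbf 1$ gives a probability measure $\nu^*$ with

$$F_{\nu^*}=p+c_2(\Gamma-\tfrac52W)\quad\text{on }R.$$

Take $\delta=CN^{-2/3}(\log N)^7$, with $C$ so large that $\varepsilon_N\le c_2W/4$, and choose $\nu$ by (3). At a good node we have $\Gamma\ge3W$, so good nodes are feasible.

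Conversely, let $z$ be feasible and put $y=z\wedge\beta$. By (4), $y\in R$ and $\Gamma(y)\ge9W/4$. There are two cases.

* If $\Phi(y)\ge W/4$, then $\operatorname{ht}(y)\ge cW\ge c_1d^3\ge\psi(y')$.
* Otherwise $\sum g(y)>2W$. By (P1), exactly one kept mark of each index is positive at $y$, and $|\Phi(y)|\le W$. By (P2), $\operatorname{ht}(y)\ge\psi_q(y')\ge\psi(y')$.

In both cases $\operatorname{ht}(y)\ge\psi(x')-C\delta\|y'-x'\|$ for every $x\in S$. Together with (11), this allows us to apply Lemma 2.1 with $C\delta\Lambda^5$ in place of $\delta$. We obtain $e(\nu)\le C\delta\Lambda^5\le CN^{-2/3}(\log N)^{12}$. □
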